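\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathsf{S}}
\newcommand{\Ng}{\mathsf{N}}
\newcommand{\cgk}{C_{\mathsf{GK}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\sgn}{sgn}

\title{Distributed Source Simulation and\\ the Square of the Maximal Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals observe $n$ samples of a correlated source and, without communicating, must output $m$ nearly i.i.d.\ samples of a target. We ask when $m$ can exceed $n$. For a doubly symmetric binary source of correlation $\rho\le 1/\sqrt2$ and a target of the same kind with correlation $\theta>0$, we prove that extra samples can be produced with vanishing KL divergence if and only if $\theta\le\rho^2$. The same criterion, stated with singular values, holds for nonsingular joint distributions of equal order with no common part, provided the target is sufficiently weak relative to the source. The converse applies to all finite sources and gives the exact simulation rate on open sets of source--target pairs. In the binary symmetric case the rate is exactly one for $\rho^2<\theta\le\rho$. For $\theta\le\rho^2$ we determine it within a universal constant factor under normalized divergence. We also show that, in the limit $\rho\to0$, the rate under vanishing divergence jumps from $1$ to at least $3/2$ at the threshold.
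\end{abstract}

\section{Introduction and Main Results}

Let $P$ and $Q$ be joint distributions on finite alphabets, with positive marginals. A pair $(U^n,V^n)\sim P^{\otimes n}$ is drawn, and its components are handed to Alice and Bob. Each applies a private channel, producing $X^m$ and $Y^m$. The smallest error they can reach is
\[
\Delta(n,m)=\min_{p_{X^m|U^n},\;p_{Y^m|V^n}} D\big(p_{X^mY^m}\,\|\,Q^{\otimes m}\big).
\]
The \emph{simulation rate} $R$ is the supremum of all $\alpha$ with $\Delta(n,\lfloor\alpha n\rfloor)\to0$. Asking only for $\Delta(n,\lfloor\alpha n\rfloor)=o(n)$, as Wyner did~\cite{wyner}, defines a rate $\bar R\ge R$.

When $U=V$, the rate is given by Wyner's theorem. When the G\'acs--K\"orner common information $\cgk(U;V)$ is zero, the terminals cannot agree on a codeword, and the evident option is a \emph{scalar} scheme, which acts on each sample separately and has $m=n$. Berg, Shayevitz, Kim and Wang~\cite{bskw} conjectured that in this case $\Delta(n,n)\to0$ only if a scalar scheme produces $Q$. As evidence they studied doubly symmetric binary sources. They proved that successful schemes are nearly scalar when both the divergence and the gap between the crossover probabilities are $o(1/n)$.

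This leaves a basic question open. How much weaker than the source must the target be before a block code can outperform a scalar scheme? We show that the boundary is set by the \emph{square} of the source correlation.

Write $\Sb_\rho$ for the law of two uniform signs with correlation $\rho$. This is the doubly symmetric binary source with crossover probability $(1-\rho)/2$.

\begin{theorem}\label{thm:binary}
Let $P=\Sb_\rho$ and $Q=\Sb_\theta$, where $0<\theta\le\rho<1$.
\begin{enumerate}[(i)]
\item If $\theta>\rho^2$, then $\inf_n\Delta(n,n+1)>0$.
\item If $\theta\le\min\{\rho^2,\frac2\pi\arcsin\rho\}$, then $\Delta(n,n+k)\to0$ for every fixed $k$.
\end{enumerate}
In particular, for $\rho\le1/\sqrt2$, extra samples can be produced with vanishing divergence if and only if $\theta\le\rho^2$.
\end{theorem}

Thus above the threshold not one sample can be gained at any block length. For $\rho\le1/\sqrt2$, an unbounded number can be gained already at the threshold itself.

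For general alphabets we use the singular value decompositions
\begin{equation}\label{eq:svd}
\frac{P(u,v)}{p_U(u)p_V(v)}=1+\sum_{l=1}^{r}\sigma_lf_l(u)g_l(v),\qquad
\frac{Q(x,y)}{p_X(x)p_Y(y)}=1+\sum_{l=1}^{s}\theta_la_l(x)b_l(y).
\end{equation}
Each of the four families of functions is centered and orthonormal under its marginal. The values are ordered as $\sigma_1\ge\dots\ge\sigma_r>0$ and $\theta_1\ge\dots\ge\theta_s>0$. We call each term of the sums a \emph{mode}, and assume $r,s\ge1$. Note that $r=\rank P-1$ and $s=\rank Q-1$. The maximal correlation of the source is $\rho=\sigma_1$, and $\rho<1$ exactly when $\cgk(U;V)=0$~\cite{wits}. Let $N_P(t)$ and $N_Q(t)$ count the $\sigma_l$ and the $\theta_l$ that exceed $t$.

\begin{theorem}\label{thm:converse}
Let $t\ge\rho^2$ and $N_Q(t)\ge1$. There is an $\epsilon>0$, depending only on $Q$ and $t$, such that
\[
mN_Q(t)>nN_P(t)\quad\Longrightarrow\quad\Delta(n,m)\ge\epsilon .
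\]
Moreover, $\bar R\le N_P(t)/N_Q(t)$.
\end{theorem}

The next theorem gives conditions under which this bound is attained, and under which the level $\rho^2$ is an exact threshold.

\begin{theorem}\label{thm:general}
Suppose $\cgk(U;V)=0$, and let $\mu$ be the smallest probability in the four marginals of $P$ and $Q$.
\begin{enumerate}[(i)]
\item If $s\ge r$ and $\rho^2<\theta_s\le\theta_1\le\mu^{2s}\sigma_r$, then
\[
R=\bar R=\frac{\rank P-1}{\rank Q-1}.
\]
\item Let $P$ and $Q$ be nonsingular square matrices of the same order, with $\theta_1\le\mu^2\sigma_r/2$. If $\theta_s>\rho^2$, then $\inf_n\Delta(n,n+1)>0$. If $\theta_s\le\rho^2$, then $\Delta(n,n+k)\to0$ for every fixed $k$.
\end{enumerate}
\end{theorem}

For full-rank $P$ and $Q$ with $s\ge r$, the hypotheses of (i) hold on a nonempty open set. To see this, take all $\sigma_l$ of order $\rho$ and all $\theta_l$ of order $\rho^{3/2}$, with $\rho$ small.

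Our last theorem describes the binary rates $R(\rho,\theta)$ and $\bar R(\rho,\theta)$ on both sides of the threshold.

\begin{theorem}\label{thm:rates}
Let $P=\Sb_\rho$ and $Q=\Sb_\theta$, where $0<\theta\le\rho<1$.
\begin{enumerate}[(i)]
\item If $\theta>\rho^2$, then $R(\rho,\theta)=\bar R(\rho,\theta)=1$.
\item If $\theta\le\rho^2$, then
\[
\max\Big\{1,\frac{\rho^2}{32\,\theta}\Big\}\le\bar R(\rho,\theta)\le1+(2\ln2)\frac{\rho^2}{\theta}.
\]
\item For every fixed $0<\lambda<1$,
\[
\liminf_{\rho\to0}R(\rho,\lambda\rho^2)\ge\max\Big\{\frac32,\frac1{\pi\lambda}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The conjecture of~\cite{bskw} holds whenever $\rho^2<\theta_s\le\theta_1\le\mu^2\sigma_r$. In that range Theorem~\ref{thm:converse} forces $s\le r$, and Lemma~\ref{lem:scalar} below then supplies a scalar scheme. The conjecture fails below the threshold. By Theorem~\ref{thm:rates}(iii), for $\lambda<1/(2\pi)$ and small $\rho$, the rank-two source $\Sb_\rho$ simulates the rank-four target $\Sb_{\lambda\rho^2}^{\otimes2}$.
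\end{remark}

The square enters the converse for a simple reason. The block $P^{\otimes n}$ has only $rn$ modes that involve a single coordinate, and every other mode has correlation at most $\rho^2$. The harder direction is to use those other modes while still producing all $n$ ordinary outputs, and to do so with no loss of correlation. We achieve this by steering the $O(\sqrt n)$ fluctuations in the joint type of a scalar scheme.

\subsection*{Related work}
Wyner~\cite{wyner} and G\'acs and K\"orner~\cite{gk} treated the cases in which the source, respectively the target, is perfect common randomness. The rate for general pairs is discussed by Kamath and Anantharam~\cite{ka}, who derive obstructions from hypercontractivity, and in the survey~\cite{stw}. Much subsequent work concerns a single target sample made from arbitrarily many source samples, including decidability~\cite{gks,dmn} and polynomial sample bounds~\cite{wang}.

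The closest predecessors of Theorem~\ref{thm:converse} are Witsenhausen's bound on the largest singular value~\cite{wits}, the data processing inequality of Kang and Ulukus for all singular values~\cite{ku}, and the rank argument in~\cite{bskw}. For exact simulation, these constrain the whole spectrum. Our results concern which of the constraints survive a vanishing error. Spectral methods also govern the secure version of the problem~\cite{kmn,anppr}, where a binary symmetric target must have an integer power of the source correlation.

Several techniques are borrowed. Replacing types by a Gaussian experiment follows Le Cam~\cite{lecam}. Our shift of modes is similar in spirit to entanglement embezzlement~\cite{vdh}. We use the Borsuk--Ulam theorem as it is used to bound nonlinear widths~\cite{dhm}. The cycle expansion and the second moment calculation in Section~\ref{sec:binary} are standard for spin systems at high temperature~\cite{alr}.

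\subsection*{Organization}
Section~\ref{sec:prelim} collects three elementary lemmas. Theorem~\ref{thm:converse} is proved in Section~\ref{sec:converse}, Theorems~\ref{thm:binary} and~\ref{thm:general} in Section~\ref{sec:extra}, and Theorem~\ref{thm:rates} in Section~\ref{sec:binary}. Section~\ref{sec:summary} lists what remains open, and the Appendix contains two limiting arguments.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $\Ng_\sigma$ for the law of two standard jointly Gaussian variables with correlation $\sigma$. By Sheppard's formula their signs have law $\Sb_\tau$, where $\tau=\frac2\pi\arcsin\sigma$. Scaling one variable and adding private Gaussian noise turns $\Ng_\sigma$ into $\Ng_{\sigma'}$ for any $0\le\sigma'\le\sigma$.

\subsection{Modes}

\begin{lemma}\label{lem:spectral}
Let $t\ge\rho^2$. Suppose $F(U^n)$ is centered and orthogonal to $f_l(U_i)$ for all $i\le n$ and $l\le N_P(t)$. Then $\E[F(U^n)F'(V^n)]\le t\|F\|_2\|F'\|_2$ for every $F'$.
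\end{lemma}
\begin{proof}
Multiplying out~\eqref{eq:svd} gives the modes of $P^{\otimes n}$. A mode involving at least two coordinates has singular value at most $\rho^2$. Hence $F$ is orthogonal to every mode whose singular value exceeds $t$, and the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let all marginal probabilities of $Q$ be at least $\mu$. Suppose Alice holds centered variables $\phi_1,\dots,\phi_s$ and Bob holds centered variables $\psi_1,\dots,\psi_s$ such that
\[
\E[\phi_l\psi_{l'}]=\lambda_l\mathbf 1\{l=l'\},\qquad
\max\Big\{\sum_l\phi_l^2,\sum_l\psi_l^2\Big\}\le\frac1\mu,\qquad \theta_l\le\mu^2\lambda_l .
\]
Then they can produce $Q$ exactly, using channels with strictly positive entries.
\end{lemma}
\begin{proof}
Alice outputs $x$ with probability $p_X(x)\big[1+\sum_l\sqrt{\theta_l/\lambda_l}\,\phi_la_l(x)\big]$, and Bob does the same with $\psi_l$ and $b_l$. Bessel's inequality gives $\sum_la_l(x)^2\le1/p_X(x)-1<1/\mu$. The sum in the bracket is therefore less than one in absolute value. Averaging the product of the two channels gives~\eqref{eq:svd}.
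\end{proof}

Bessel's inequality likewise shows that any collection of source modes meets the bound on $\sum\phi_l^2$ and $\sum\psi_l^2$, provided the source marginals are at least $\mu$.

\subsection{Fluctuations of types}

Consider $n$ i.i.d.\ samples from a finite joint distribution $p$, with joint type $\hat p$. The array $G^{(n)}=\sqrt n(\hat p-p)$ converges in law to a centered Gaussian array $G$. For functions $h$ and $h'$, the covariance of $\sum Gh$ and $\sum Gh'$ equals $\Cov_p(h,h')$. Subscripts on $G$ and $G^{(n)}$ denote marginals. The following conditional central limit theorem is proved in Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:clt}
Let the samples be pairs $(T_i,T_i')$, and let $\phi$ be bounded and continuous. Then $\bar\phi(\gamma)=\E[\phi(G)\mid G_T=\gamma]$ is bounded and continuous, and
\[
\E\big[\phi(G^{(n)})\mid T^n\big]-\bar\phi\big(G^{(n)}_T\big)\to0\quad\text{in probability.}
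\]
\end{lemma}

\section{Above the Threshold: Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

Let $k=N_Q(t)$, and form the vectors $\bX=(a_l(X_j))_{j\le m,\,l\le k}$ and $\bY=(b_l(Y_j))_{j\le m,\,l\le k}$. Under $Q^{\otimes m}$ each is centered with identity covariance. Their cross-covariance is diagonal, with entries at least $\theta_k>t$.

\subsection{A lower bound on the error at every block length}

Let $\xi\in\mathbb R^{mk}$ be a unit vector. Under $Q^{\otimes m}$, the variables $\xi\cdot\bX$ and $\xi\cdot\bY$ have unit variance and covariance at least $\theta_k$. They are weighted sums of independent bounded terms, so their fourth moments are bounded by a constant depending only on $Q$. Put $\delta=(\theta_k-t)/2$. There is therefore a level $K$, depending only on $Q$ and $t$, such that the function $c$ which clips its argument to $[-K,K]$ satisfies
\begin{equation}\label{eq:clip}
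\Cov\big(c(\xi\cdot\bX),c(\xi\cdot\bY)\big)\ge t+\delta,\qquad
\E c(\xi\cdot\bX)^2\le1,\qquad \E c(\xi\cdot\bY)^2\le1
\end{equation}
under $Q^{\otimes m}$, for every $m$ and every unit $\xi$.

Now take any scheme with $mk>nN_P(t)$, and let $\tau$ be the total variation distance of its output from $Q^{\otimes m}$. With expectations taken under the scheme, the map
\[
\xi\longmapsto\big(\E[c(\xi\cdot\bX)f_l(U_i)]\big)_{i\le n,\ l\le N_P(t)}
\]
is odd and continuous. It sends the unit sphere of $\mathbb R^{mk}$ into a space of dimension less than $mk$. By the Borsuk--Ulam theorem it vanishes at some $\xi$.

For this $\xi$, apply Lemma~\ref{lem:spectral} to the centered version of $\E[c(\xi\cdot\bX)\mid U^n]$ and to $\E[c(\xi\cdot\bY)\mid V^n]$. The outputs are independent given the inputs, so under the scheme
\[
\Cov\big(c(\xi\cdot\bX),c(\xi\cdot\bY)\big)\le t\,\|c(\xi\cdot\bX)\|_2\,\|c(\xi\cdot\bY)\|_2 .
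\]
Passing from $Q^{\otimes m}$ to the scheme changes the covariance in~\eqref{eq:clip} by at most $6K^2\tau$, and each second moment by at most $2K^2\tau$. Hence $t+\delta-6K^2\tau\le t(1+2K^2\tau)$, which gives $\tau\ge\delta/(8K^2)$. Pinsker's inequality proves the first assertion.

\subsection{The rate bound}

Take $m=\lfloor\alpha n\rfloor$ and schemes with divergence $D_n=o(n)$. Marton's inequality~\cite{marton} couples the output with an exact sample of $Q^{\otimes m}$ so that the expected number of differing coordinates is at most $\sqrt{mD_n/2}=o(n)$. The entries of $\bX$ and $\bY$ are bounded. Consequently, uniformly over orthogonal projections $\Pi$ of $\mathbb R^{mk}$,
\begin{equation}\label{eq:moments}
\E\langle\Pi\bX,\Pi\bY\rangle\ge\theta_k\rank\Pi-o(n),\qquad
\max\big\{\E\|\Pi\bX\|^2,\E\|\Pi\bY\|^2\big\}\le\rank\Pi+o(n).
\end{equation}
Let $\Pi$ project onto those $\xi$ for which $\xi\cdot\bX$ is centered and orthogonal to all $f_l(U_i)$ with $l\le N_P(t)$. Then $\rank\Pi\ge mk-nN_P(t)-1$. Summing Lemma~\ref{lem:spectral} over an orthonormal basis of this subspace gives
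\begin{equation}\label{eq:trace}
\theta_k\rank\Pi-o(n)\le t\,\Big(\E\big\|\E[\Pi\bX\mid U^n]\big\|^2\;\E\big\|\E[\Pi\bY\mid V^n]\big\|^2\Big)^{1/2}.
\end{equation}
By~\eqref{eq:moments} and Jensen's inequality, the right side is at most $t\rank\Pi+o(n)$. Since $\theta_k>t$, it follows that $\rank\Pi=o(n)$. Thus $\alpha k\le N_P(t)$. \qed

\section{Extra Samples at and Below the Threshold}\label{sec:extra}

In the first two subsections we assume the following.
\begin{quote}
(H)\quad $P$ and $Q$ are nonsingular square matrices of the same order, $\rho<1$, and $Q$ is the image of $P$ under scalar channels $A(x|u)$ and $B(y|v)$ with strictly positive entries.
\end{quote}
In particular $Q$ has full support, $s=r$, and $\theta_1<1$.

Let $G^{(n)}$ and $G$ be the type fluctuations of the scalar scheme, whose single-letter law is $P(u,v)A(x|u)B(y|v)$. Since $P$ is nonsingular, the numbers $\sum_uG_U(u)f_l(u)$ and $\sum_vG_V(v)g_l(v)$ are a complete set of coordinates for $(G_U,G_V)$. The same holds for the target. In these coordinates
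\begin{equation}\label{eq:gaussmodes}
(G_U,G_V)\sim\bigotimes_l\Ng_{\sigma_l},\qquad (G_X,G_Y)\sim\bigotimes_l\Ng_{\theta_l},
\end{equation}
and both laws are nondegenerate.

\subsection{The exchange lemma}

The scalar scheme appears to use up the Gaussian pair $(G_U,G_V)$. The next lemma shows that the terminals can recover it, provided they supply the weaker pair $(G_X,G_Y)$ in return.

\begin{lemma}\label{lem:exchange}
Assume (H) and let $0<\sigma<1$. Let $(\tilde G_X,\zeta)$ be a linear function of $G_U$ and Alice's private Gaussian noise. Let $(\tilde G_Y,\zeta')$ be a linear function of $G_V$ and Bob's private Gaussian noise. Suppose that
\[
D\big(p_{\tilde G_X\tilde G_Y\zeta\zeta'}\,\|\,p_{G_XG_Y}\otimes\Ng_\sigma\big)<\epsilon .
\]
Put $\tau=\frac2\pi\arcsin\sigma$. Then for all large $n$, local channels convert $P^{\otimes n}$ into $Q^{\otimes n}\otimes\Sb_\tau$ with divergence less than $\epsilon$.
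\end{lemma}

\begin{proof}
\emph{Step 1: what each terminal controls.} The fluctuations of the private noise are
\[
Z_A(u,x)=G_{UX}(u,x)-G_U(u)A(x|u),\qquad Z_B(v,y)=G_{VY}(v,y)-G_V(v)B(y|v).
\]
Since $A>0$, the array $Z_A$ is a nondegenerate Gaussian on the space of matrices with $\sum_xZ(u,x)=0$ for all $u$. The analogous statement holds for $Z_B$. Define
\[
(L_AZ)(x,y)=\sum_uZ(u,x)p_{Y|U}(y|u),\qquad (L_BZ)(x,y)=\sum_vZ(v,y)p_{X|V}(x|v).
\]
The matrices $p_{Y|U}$ and $p_{X|V}$ are invertible because $Q$ is. Hence $L_A$ is a bijection onto the space $\mathcal M_A$ of matrices with zero $Y$-marginal. Likewise $L_B$ is a bijection onto the space $\mathcal M_B$ of matrices with zero $X$-marginal. Define $H$ by
\begin{equation}\label{eq:H}
G_{XY}=H+L_AZ_A+L_BZ_B .
\end{equation}

We claim that $Z_A$, $Z_B$ and $(G_U,G_V,H)$ are mutually independent. The entries of $Z_A$ correspond to functions of $(U,X)$ with zero mean given $U$. These are orthogonal to all functions of $(U,V,Y)$. The projection of $\mathbf 1\{X=x,Y=y\}$ onto them is
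\[
\big(\mathbf 1\{X=x\}-A(x|U)\big)\,p_{Y|U}(y|U),
\]
which corresponds to $(L_AZ_A)(x,y)$. The same holds for Bob, and the claim follows by joint Gaussianity.

\emph{Step 2: a strategy in the Gaussian model.} Linear regression gives
\[
H=L_1G_U+L_2G_V+H_0 ,
\]
with $H_0$ independent of $(G_U,G_V)$. By~\eqref{eq:H}, the $X$-marginal of $H$ is $\sum_uG_U(u)A(\cdot|u)$, a function of $G_U$ alone. Similarly its $Y$-marginal is a function of $G_V$ alone. The regression is unique by~\eqref{eq:gaussmodes}. Hence $L_1$ takes values in $\mathcal M_A$, $L_2$ takes values in $\mathcal M_B$, and both marginals of $H_0$ vanish.

The array $G_{XY}-H_0$ is independent of $H_0$ and has marginals $G_X$ and $G_Y$. A second regression gives
\begin{equation}\label{eq:target}
G_{XY}=L_3G_X+L_4G_Y+H_1+H_0 ,
\end{equation}
where $(G_X,G_Y)$, $H_1$ and $H_0$ are independent. Comparing marginals again shows that $L_3$ takes values in $\mathcal M_A$, that $L_4$ takes values in $\mathcal M_B$, and that both marginals of $H_1$ vanish.

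Alice now draws a private copy $\tilde H_1$ of $H_1$. The terminals replace $Z_A$ and $Z_B$ by
\[
\tilde Z_A=L_A^{-1}\big(L_3\tilde G_X+\tilde H_1-L_1G_U\big),\qquad
\tilde Z_B=L_B^{-1}\big(L_4\tilde G_Y-L_2G_V\big).
\]
Each expression is well defined and can be computed locally. The output fluctuation becomes
\[
\tilde G_{XY}=H+L_A\tilde Z_A+L_B\tilde Z_B=L_3\tilde G_X+L_4\tilde G_Y+\tilde H_1+H_0 .
\]
Here $(\tilde H_1,H_0)$ is independent of $(\tilde G_X,\tilde G_Y,\zeta,\zeta')$. By~\eqref{eq:target} and data processing,
\begin{equation}\label{eq:gaussdiv}
D\big(p_{\tilde G_{XY}\zeta\zeta'}\,\|\,p_{G_{XY}}\otimes\Ng_\sigma\big)<\epsilon .
\end{equation}
The divergence between nondegenerate Gaussian laws is continuous in their parameters. We may therefore add small, independent, nondegenerate Gaussian noise to $\tilde Z_A$ and $\tilde Z_B$ and retain~\eqref{eq:gaussdiv}. Finally, set $W=\sgn\zeta$ and $W'=\sgn\zeta'$.

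\emph{Step 3: the strategy as a reweighting.} Let $\kappa(w,g,z)$ be the conditional density of $(W,\tilde Z_A)$ given $G_U=g$. The reference measure is counting measure times the law of $Z_A$, so that
\begin{equation}\label{eq:norm}
\sum_w\E\,\kappa(w,g,Z_A)=1\qquad\text{for every }g .
\end{equation}
Define $\kappa'$ for Bob in the same way. By the independence in Step~1, the density of $(W,W',\tilde G_{XY})$ with respect to counting measure times the law of $G_{XY}$ is
\[
F_{ww'}(\gamma)=\E\big[\kappa(w,G_U,Z_A)\,\kappa'(w',G_V,Z_B)\mid G_{XY}=\gamma\big].
\]
Data processing in~\eqref{eq:gaussdiv} gives
\begin{equation}\label{eq:functional}
\sum_{w,w'}\E\Big[F_{ww'}(G_{XY})\ln\frac{F_{ww'}(G_{XY})}{\Sb_\tau(w,w')}\Big]<\epsilon .
\end{equation}
Appendix~\ref{app:reg} shows that $\kappa$ and $\kappa'$ can be replaced by continuous functions, bounded above and away from zero, for which~\eqref{eq:norm} and~\eqref{eq:functional} still hold. Fix such functions.

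\emph{Step 4: finite blocks.} Given $u^n$, Alice outputs $(w,x^n)$ with probability
\[
\frac1{\nu(u^n)}\,A^{\otimes n}(x^n|u^n)\,\kappa\big(w,G_U^{(n)},Z_A^{(n)}\big),
\]
where $\nu(u^n)$ is the normalizing constant. This is a local channel, because $G_U^{(n)}$ and $Z_A^{(n)}$ are determined by the joint type of $(u^n,x^n)$. Bob acts likewise, with normalizing constant $\nu'(v^n)$.

Take expectations under the original scalar scheme. The new output law, divided by $Q^{\otimes n}(x^n,y^n)$, equals
\[
F^{(n)}_{ww'}(x^n,y^n)=\E\bigg[\frac{\kappa(w,G_U^{(n)},Z_A^{(n)})\,\kappa'(w',G_V^{(n)},Z_B^{(n)})}{\nu(U^n)\,\nu'(V^n)}\;\bigg|\;X^n=x^n,\ Y^n=y^n\bigg].
\]
The constants $\nu$ and $\nu'$ are bounded away from zero. They tend to one in probability, by Lemma~\ref{lem:clt} and~\eqref{eq:norm}. Applying Lemma~\ref{lem:clt} again, with $T=(X,Y)$, gives
\[
F^{(n)}_{ww'}(X^n,Y^n)-F_{ww'}\big(G^{(n)}_{XY}\big)\to0\quad\text{in probability.}
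\]
All these functions are uniformly bounded, and $F_{ww'}$ is continuous. The divergence of the output from $Q^{\otimes n}\otimes\Sb_\tau$ therefore converges to the left side of~\eqref{eq:functional}.
\end{proof}

\subsection{Shifting the modes}

The two Gaussian pairs in~\eqref{eq:gaussmodes} have the same number of modes, so the exchange alone leaves nothing over. We apply it to blocks, and let a target mode on $2^j$ coordinates be supplied by a source mode on $2^{j+1}$ coordinates. This frees one strong mode and leaves only one very weak mode unserved.

\begin{proposition}\label{prop:extra}
Assume (H), $\theta_1\le\sigma_r$ and $\theta_r\le\rho^2$. Put $\tau=\frac2\pi\arcsin\sigma_r$. Then, for every fixed $k$, local channels convert $P^{\otimes n}$ into $Q^{\otimes n}\otimes\Sb_\tau^{\otimes k}$ with divergence tending to zero.
\end{proposition}

\begin{proof}
Splitting the input into $k$ parts reduces the claim to $k=1$. Fix $\epsilon>0$ and let $\ell=2^J$, with $J$ chosen below. The pair $P^{\otimes\ell},Q^{\otimes\ell}$ satisfies (H). Its modes are indexed by the nonzero words $\mathbf l\in\{0,\dots,r\}^\ell$. Their correlations are
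\[
\sigma_{\mathbf l}=\prod_i\sigma_{l_i},\qquad \theta_{\mathbf l}=\prod_i\theta_{l_i}\le\sigma_{\mathbf l},
\]
where $\sigma_0=\theta_0=1$.

Let $l^{[j]}$ be the word consisting of $2^j$ letters $l$ followed by zeros. Consider the list
\[
r^{[0]},\ 1^{[1]},\ r^{[1]},\ 1^{[2]},\ r^{[2]},\ \dots,\ 1^{[J]},\ r^{[J]},
\]
with repetitions deleted if $r=1$. Whenever $\mathbf l'$ directly follows $\mathbf l$ in this list, we have $\theta_{\mathbf l}\le\sigma_{\mathbf l'}$. Indeed,
\[
\theta_r^{2^j}\le\sigma_1^{2^{j+1}}\qquad\text{and}\qquad\theta_1^{2^j}\le\sigma_r^{2^j}.
\]

We build $(\tilde G_X,\tilde G_Y,\zeta,\zeta')$ from the independent Gaussian source modes in~\eqref{eq:gaussmodes}, lowering correlations with private noise.
\begin{itemize}
\item A target mode outside the list is made from the source mode with the same index.
\item A target mode in the list, other than the last, is made from the source mode with the next index.
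\item For the last target mode, the terminals use independent standard normal variables.
\item The source mode $r^{[0]}$, which has not been used, becomes $(\zeta,\zeta')\sim\Ng_{\sigma_r}$.
\end{itemize}
Every source mode is used once, so the resulting pairs are independent. Only the last target mode has the wrong law. With $\vartheta=\theta_r^{\ell}$, its contribution to the divergence is
\[
D(\Ng_0\|\Ng_\vartheta)=\frac{\vartheta^2}{1-\vartheta^2}+\frac12\ln(1-\vartheta^2),
\]
which is less than $\epsilon$ for large $J$. Apply Lemma~\ref{lem:exchange} to $\lfloor n/\ell\rfloor$ blocks, and use the scalar scheme on the remaining samples. The divergence is then below $\epsilon$ for all large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}
Part (i) is Theorem~\ref{thm:converse} with $t=\rho^2$. In part (ii), hypothesis (H) holds with two binary symmetric channels of correlation $\sqrt{\theta/\rho}<1$. Proposition~\ref{prop:extra} gives $k$ extra pairs of correlation $\frac2\pi\arcsin\rho\ge\theta$, and private noise lowers this to $\theta$.

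For the final statement, note that $\sin^2\varphi$ is convex on $[0,\pi/4]$ and equals $2\varphi/\pi$ at both endpoints. Hence $\rho^2\le\frac2\pi\arcsin\rho$ for $\rho\le1/\sqrt2$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
(i) Theorem~\ref{thm:converse} with $t=\rho^2$ gives $\bar R\le r/s$. For the reverse bound we convert $P^{\otimes s}$ into $Q^{\otimes r}$ exactly. The target has $\binom rjs^j$ modes involving $j$ coordinates, and the source has $\binom sjr^j$. The first number is at most the second, since $(r-i)s\le(s-i)r$ for $i\ge0$. We may thus assign to each target mode a distinct source mode on the same number of coordinates. The ratio of their correlations is at most $(\theta_1/\sigma_r)^j\le\mu^{2s}$. Lemma~\ref{lem:scalar} applies with $\mu^s$ in place of $\mu$.

(ii) If $\theta_s>\rho^2$, then $N_Q(\rho^2)=r\ge N_P(\rho^2)$, and Theorem~\ref{thm:converse} applies. Suppose $\theta_s\le\rho^2$. Lemma~\ref{lem:scalar} gives (H), so Proposition~\ref{prop:extra} yields $kr$ extra sign pairs of correlation $\tau\ge\sigma_r/2$. Since $r<1/\mu$ and $\theta_1\le\mu^2\tau$, Lemma~\ref{lem:scalar} turns each group of $r$ such pairs into one sample of $Q$. \qed

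\section{Rates in the Binary Symmetric Case}\label{sec:binary}

Part (i) of Theorem~\ref{thm:rates} follows from Theorem~\ref{thm:converse} and the scalar scheme. We prove part (ii) in the next two subsections, and part (iii) in the two after that.

\subsection{The upper bound}
The derivation of~\eqref{eq:trace} did not use $\theta_k>t$. We apply it with $k=1$, $t=\rho^2$ and $\bX=X^m$, so that $\rank\Pi\ge m-n-1$. By Pinsker's inequality,
\begin{align*}
\frac12\E\big\|\E[X^m\mid U^n]\big\|^2&\le\sum_j\big(\ln2-H(X_j|U^n)\big)\le m\ln2-H(X^m|U^n)\\
&=\big(m\ln2-H(X^m)\big)+I(X^m;U^n)\le o(n)+n\ln2 .
\end{align*}
The same bound holds for Bob. Hence $\theta(m-n-1)\le(2\ln2)\rho^2n+o(n)$, as required.

\subsection{A random quadratic code}
We may assume $\rho^2>32\theta$, since otherwise the scalar scheme suffices. Let $m=\lfloor n\rho^2/(32\theta)\rfloor$. We construct schemes whose divergence is bounded by a constant.

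Draw independent standard normal coefficients $\xi^j_{ab}$ and set
\[
T_j(u)=\frac1n\sum_{a,b\le n}\xi^j_{ab}u_au_b,\qquad u\in\{-1,1\}^n,\quad j\le m .
\]
Then $\E[T_j(u)T_j(u')]=q(u,u')^2$, where $q(u,u')=u\cdot u'/n$. Let $\eta=e\theta/\sinh(\rho^2)$, and note that $\eta\le e\theta/\rho^2\le e/32$. Given the code, Alice outputs independent signs with means $\sqrt\eta\sin T_j(U^n)$, and Bob uses the means $\sqrt\eta\sin T_j(V^n)$.

Let $(u,v)$ and $(u',v')$ be two independent source blocks. Let $\alpha,\beta,\alpha',\beta'$ be the values of $\sqrt\eta\sin T_1$ at $u,v,u',v'$. The $m$ coordinates of the code are independent, so
\begin{equation}\label{eq:second}
1+\E_{\rm code}\,\chi^2\big(p_{X^mY^m}\|\Sb_\theta^{\otimes m}\big)=\E_{u,v,u',v'}\big[\Gamma^m\big],
\end{equation}
where
\[
\Gamma=\E_{\rm code}\sum_{x,y}\frac{(1+\alpha x)(1+\beta y)(1+\alpha'x)(1+\beta'y)}{4(1+\theta xy)} .
\]
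Expanding the sum gives
\begin{equation}\label{eq:Gamma}
(1-\theta^2)(\Gamma-1)=\E_{\rm code}\big[\alpha\alpha'+\beta\beta'-\theta(\alpha\beta'+\alpha'\beta)+(\alpha\beta-\theta)(\alpha'\beta'-\theta)\big].
\end{equation}

Let $\omega$ be the largest absolute value of the six numbers
\[
q(u,u'),\quad q(v,v'),\quad q(u,v'),\quad q(v,u'),\quad q(u,v)-\rho,\quad q(u',v')-\rho .
\]
For $(T,T')\sim\Ng_c$ we have $\E[\sin T\sin T']=e^{-1}\sinh c$. Each of $\alpha\alpha'$, $\beta\beta'$, $\alpha\beta'$ and $\alpha'\beta$ therefore has mean in $[0,\eta\omega^2]$. By the choice of $\eta$, the means of $\alpha\beta$ and $\alpha'\beta'$ are within $2\eta\omega$ of $\theta$.

We also have $|\Cov(\alpha\beta,\alpha'\beta')|\le4\eta^2\omega^2$. To see this, multiply the four covariances between $(T_1(u),T_1(v))$ and $(T_1(u'),T_1(v'))$ by a parameter in $[0,1]$. By Gaussian integration by parts, the derivative of $\E[\alpha\beta\alpha'\beta']$ in this parameter is a sum of four terms. Each term is a covariance, at most $\omega^2$, times an expected mixed partial derivative, at most $\eta^2$ in absolute value.

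Substituting in~\eqref{eq:Gamma},
\[
\Gamma\le1+\frac{2+2\theta+8\eta}{1-\theta^2}\,\eta\omega^2\le1+2.8\,\eta\omega^2 .
\]
Since $2.8\,m\eta\le n/4$, we get $\Gamma^m\le e^{n\omega^2/4}$.

Let $Z$ be $\sqrt n$ times any of the six numbers above. Hoeffding's lemma gives $\E e^{cZ}\le e^{c^2/2}$ for all $c$. Hence, with $N$ an independent standard normal variable,
\[
\E e^{Z^2/4}=\E e^{ZN/\sqrt2}\le\E e^{N^2/4}=\sqrt2 .
\]
So~\eqref{eq:second} is at most $6\sqrt2$, and some code has $D\le\ln(1+\chi^2)\le\ln(6\sqrt2)$. This completes the proof of Theorem~\ref{thm:rates}(ii).

\subsection{A cheap supply of very weak pairs}

\begin{lemma}\label{lem:graph}
For $0<\rho\le1/2$ and every integer $d\ge3$, we have $R(\rho,\rho^2/d^2)\ge d/2$.
\end{lemma}
\begin{proof}
Let $\gamma=\rho/d$. From one sample $U$, Alice can generate $z\in\{-1,1\}^d$ with probability
\[
\frac{1+1/\rho}{2}\prod_{e=1}^d\frac{1+\gamma z_eU}{2}+\frac{1-1/\rho}{2}\prod_{e=1}^d\frac{1-\gamma z_eU}{2}.
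\]
This is nonnegative because $\big(\frac{1+\gamma}{1-\gamma}\big)^d\le\frac{1+\rho}{1-\rho}$, by convexity of $\operatorname{artanh}$ on $[0,1)$. Averaging over $U$ given $V$ yields $\prod_e(1+\gamma z_eV)/2$. Thus Alice obtains $d$ conditionally independent noisy copies of \emph{Bob's} sign, each of correlation $\gamma$. Bob can do the same for Alice's sign.

By the Erd\H os--Sachs theorem~\cite{es}, for $g\ge3$ and $N\ge d^g$ there is a $d$-regular graph on $2N$ vertices with girth at least $g$. Take $N=\lfloor n/4\rfloor$ and $g=\lfloor\log_dN\rfloor$, and pass to the bipartite double cover. It has $4N$ vertices, $m=2dN$ edges and girth at least $g$.

Place one source sample at each vertex. Consider an edge $e$ from a left vertex $i$ to a right vertex $j$. Alice outputs $U_i$ times the noisy copy of $V_j$ assigned to $e$. Bob outputs $V_j$ times the noisy copy of $U_i$ assigned to $e$. Given all the left signs $U_i$ and right signs $V_j$, the $2m$ outputs are independent, and both outputs on $e$ have mean $\gamma U_iV_j$.

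Put $\phi(x,y)=\gamma(x+y)/(1+\gamma^2xy)$. The output density relative to $\Sb_{\gamma^2}^{\otimes m}$ is
\[
\E\prod_{e=ij}\big(1+U_iV_j\phi(x_e,y_e)\big)=\sum_{C}\prod_{e\in C}\phi(x_e,y_e),
\]
where $C$ ranges over edge sets with all degrees even. Under $\Sb_{\gamma^2}$ we have $\E\phi=0$ and $b:=\E\phi^2\le2\gamma^2\le1/(2d^2)$. Each $C$ is an edge-disjoint union of cycles, so
\[
D\le\ln(1+\chi^2)=\ln\sum_Cb^{|C|}\le\sum_{\text{cycles }c}b^{|c|}\le4N\sum_{\ell\ge g}(db)^\ell\le8d\,2^{-g}.
\]
This tends to zero as $n\to\infty$.
\end{proof}

\subsection{The jump at the threshold}

Let $k$ be odd, and let $c_k$ be the Fourier coefficient of one variable in the majority of $k$ signs. Then $c_1=1$, $c_k\to0$ and $c_k^2\ge2/(\pi k)$~\cite[Section~5.3]{odonnell}. We prove that
\begin{equation}\label{eq:jump}
\lambda<c_k^2\quad\Longrightarrow\quad\liminf_{\rho\to0}R(\rho,\lambda\rho^2)\ge1+\frac k2 .
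\end{equation}
This implies Theorem~\ref{thm:rates}(iii). Indeed, $k=1$ gives $3/2$. For the largest admissible $k$ we have $\lambda\ge c_{k+2}^2\ge2/(\pi(k+2))$, so $1+k/2\ge1/(\pi\lambda)$.

One block uses $2k$ source samples, denoted $(u_i,v_i)$ and $(u_j',v_j')$ for $i,j\le k$. It produces $M=k^2+2k$ outputs, denoted $(x_{ij},y_{ij})$, $(x_i,y_i)$ and $(x_j',y_j')$. We describe each channel by its density relative to the uniform output law. The constants in $O(\cdot)$ depend only on $k$ and $\lambda$. With $t=\sqrt\lambda/c_k<1$, set
\begin{align*}
a(x,u)&=\prod_j\big(1+t\,u_j'\maj(x_{1j}u_1,\dots,x_{kj}u_k)\big)+\sqrt{\lambda\rho}\sum_i(x_iu_i+x_i'u_i'),\\
b(y,v)&=\prod_i\big(1+t\,v_i\maj(y_{i1}v_1',\dots,y_{ik}v_k')\big)+\sqrt{\lambda\rho}\sum_i(y_iv_i+y_i'v_i').
\end{align*}
Each function averages to one over either of its arguments, and is at least $(1-t)^k-O(\sqrt\rho)$.

Expand the two products as multilinear polynomials in the source signs. Only even degrees occur. In degree two, Alice has the terms $\sqrt\lambda\,x_{ij}u_iu_j'$ and multiples of $u_j'u_{j'}'$. Bob has the terms $\sqrt\lambda\,y_{ij}v_iv_j'$ and multiples of $v_iv_{i'}$. The unwanted monomials of one terminal are absent at the other, so they contribute nothing to the joint law. Consequently the error
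\[
h(x,y)=\prod_{\ell=1}^M(1+\lambda\rho^2x_\ell y_\ell)-\E\big[a(x,U)\,b(y,V)\big]
\]
is $O(\rho^4)$, where $\ell$ runs over all $M$ outputs. It averages to zero over $x$ and over $y$. We can therefore write
\[
h(x,y)=\sum_{S\ne\emptyset}x^Sh_S(y),\qquad x^S=\prod_{\ell\in S}x_\ell ,
\]
with each $h_S$ centered and $O(\rho^4)$.

We cancel this error with very weak pairs. Let $d=\lfloor\rho^{-1/2}\rfloor$ and $\delta=\rho^2/d^2\ge\rho^3$. Suppose the terminals have an independent pair $(W_S,W_S')\sim\Sb_\delta$ for each $S$. They use the densities
\[
a(x,u)+\sqrt\rho\sum_Sx^SW_S,\qquad b(y,v)+\frac1{\delta\sqrt\rho}\sum_Sh_S(y)W_S' .
\]
Both added terms are $O(\sqrt\rho)$ and average to zero over the output. These are therefore valid channels for small $\rho$. The added terms contribute exactly $h$ to the joint density, so the block produces $\Sb_{\lambda\rho^2}^{\otimes M}$ with no error.

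Finally, generate the weak pairs for all blocks together from separate source samples, using Lemma~\ref{lem:graph}. By data processing, the total divergence tends to zero. Hence
\[
R(\rho,\lambda\rho^2)\ge\frac{k^2+2k}{2k+2^{M+1}/d},
\]
and~\eqref{eq:jump} follows since $d\to\infty$ as $\rho\to0$. \qed

\section{Summary and Discussion}\label{sec:summary}

Exact simulation cannot increase the rank of a joint distribution. Once a vanishing error is allowed, this obstruction persists for the modes above the squared maximal correlation. At and below that level it disappears, under the conditions of Theorems~\ref{thm:binary} and~\ref{thm:general}. For binary symmetric pairs, scalar processing is therefore optimal throughout $\rho^2<\theta\le\rho$, and $\bar R$ has order $\rho^2/\theta$ below that range.

Three questions are not settled here.
\begin{enumerate}
\item At fixed $\rho\le1/\sqrt2$ we obtain an unbounded surplus for every $\theta\le\rho^2$. We obtain a \emph{linear} surplus arbitrarily close to the threshold only as $\rho\to0$. We do not know whether $R(\rho,\theta)>1$ for all $\theta<\rho^2$ at a fixed small $\rho$.
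\item For $\rho>1/\sqrt2$, Theorem~\ref{thm:binary} leaves the interval $\frac2\pi\arcsin\rho<\theta\le\rho^2$ undecided. Our method still frees a Gaussian pair there, but its signs are too weakly correlated to serve as a target sample.
\item The lower bound in Theorem~\ref{thm:rates}(ii) is proved with bounded divergence. We do not know whether the same order is attainable with vanishing divergence, uniformly in $\rho$ and $\theta$.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:clt}}\label{app:clt}
Write $G^{(n)}(t,t')=G_T^{(n)}(t)\,p(t'|t)+Z^{(n)}(t,t')$, and decompose $G$ in the same way. The limiting residual $Z$ is independent of $G_T$. Hence $\bar\phi(\gamma)=\E\,\phi(\gamma\,p_{T'|T}+Z)$, which is bounded and continuous.

Given $T^n$, the rows of $\sqrt n\,Z^{(n)}$ are independent centered multinomial vectors. The type of $T^n$ converges almost surely. By the central limit theorem, the conditional law of $Z^{(n)}$ therefore converges weakly to that of $Z$, almost surely. For $\gamma$ in a compact set, the functions $z\mapsto\phi(\gamma\,p_{T'|T}+z)$ are uniformly bounded and equicontinuous, so their conditional expectations converge uniformly in $\gamma$. Tightness of $G_T^{(n)}$ completes the proof. \qed

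\subsection{Regularizing the densities in Lemma~\ref{lem:exchange}}\label{app:reg}
Let $\bar\kappa=\sum_w\kappa(w,G_U,Z_A)$, define $\bar\kappa'$ likewise, and put $\Lambda=(1+\bar\kappa)(1+\bar\kappa')$. Each of $\bar\kappa$ and $\bar\kappa'$ is a ratio of nondegenerate Gaussian densities, so $\ln\Lambda$ grows at most quadratically. Each of $1$, $\bar\kappa$, $\bar\kappa'$ and $\bar\kappa\bar\kappa'$ is the density of a Gaussian law relative to the law of $G$. Hence $\E[\Lambda\ln\Lambda]<\infty$. By Jensen's inequality, the same is true with $\E[\Lambda\mid G_{XY}]$ in place of $\Lambda$.

For $j\ge2$, set
\[
\kappa_j(w,g,z)=(1-1/j)\min\{\kappa(w,g,z),j\}+c_j(g),
\]
where $c_j(g)\in[\frac1{2j},\frac12]$ is chosen to restore~\eqref{eq:norm}. Then $\kappa_j\to\kappa$ pointwise and $\kappa_j\le\kappa+1$. Define $\kappa_j'$ in the same way. The corresponding functions $F_{ww'}$ converge almost surely and are dominated by $\E[\Lambda\mid G_{XY}]$. By dominated convergence,~\eqref{eq:functional} holds for some $j$.

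For this $j$, both functions are bounded above and away from zero. Convolve them in $(g,z)$ with a narrow Gaussian kernel, and divide by the continuous function of $g$ that restores~\eqref{eq:norm}. The results are continuous, and are bounded above and away from zero uniformly in the width of the kernel. As the width tends to zero they converge almost everywhere to $\kappa_j$ and $\kappa_j'$. By bounded convergence,~\eqref{eq:functional} holds for a small enough width. \qed

\end{document}
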